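# Limits of Active Error Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active *error estimation*: given a pool of unlabeled examples and a budget of $q$ label queries, estimate the error of the best hypothesis in a class to within $\epsilon$. Backurs, Blum and Gupta showed that for $L$-Lipschitz functions on $[0,1]^d$ the budget can be independent of $L$, using a pool of size proportional to $L^d$.

We determine the exchange rate between the two resources. For fixed $d$ and small fixed $\epsilon$, the smallest sufficient pool has size $\Theta(L^d/\log q)$, for every $q$ between a constant and $L^d$. The lower bound holds more generally: every class of VC dimension $V$ needs a pool of size $\Omega(V/(\epsilon^2\log q))$. For the Bayes error on $V$ points, this is tight in all three parameters.

We also consider the best error of the Nadaraya-Watson estimator over linear transformations with singular values in $[1,\kappa]$. For $\kappa=2$ the label complexity is $\Theta(d/\epsilon^2)$, and for $2\le\kappa\le2^{\sqrt d}$ it is $\tilde\Theta(\kappa^2d/\epsilon^2)$. Both bounds hold for diagonal transformations and for general ones.

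## 1 Introduction

Suppose that, before paying to label a data set, we want to know how well the best predictor in some class would do. Backurs, Blum and Gupta (2020) showed that this can be far cheaper than learning. For $L$-Lipschitz functions on $[0,1]$, they estimate the optimal error from $O(\epsilon^{-6}\log(1/\epsilon))$ labels, however large $L$ is. For the Nadaraya-Watson predictor in $d$ dimensions, they estimate the best error over diagonal rescalings with entries in $[1,2]$ from $O(d\epsilon^{-2}\log(1/\epsilon))$ labels.

In both results, one cost still grows with the complexity of the class. The first algorithm selects its labels from a pool of $O(L\epsilon^{-4}\log(1/\epsilon))$ points, which would be enough for learning if it were fully labeled. This matters when the examples are, say, patients with a rare condition, so that unlabeled records are also scarce. The second algorithm uses a number of labels proportional to the number of parameters. Can either dependence be removed?

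We show that neither can. With a label budget independent of $L$, the pool must remain linear in $L$. A smaller pool is possible with more labels, but shrinking it by a factor $t$ costs $2^{\Theta(t)}$ of them. For the Nadaraya-Watson predictor, estimating the best error takes as many labels as finding a near-optimal transformation.

Section 2 summarizes the results and Section 3 discusses earlier work. Section 4 treats Lipschitz functions and Section 5 the Nadaraya-Watson estimator. Section 6 lists the remaining gaps, and the appendices contain the deferred proofs.

## 2 Our Results

Let $n^*$ be the smallest pool from which $q$ adaptive label queries can estimate the optimal error to within $\epsilon$, under every distribution. For every class of VC dimension $V$, we show (Theorem 1 and Corollary 2) that
$$n^*=\Omega\Big(\frac{V}{\epsilon^2\log q}\Big).$$
For the class of all binary functions on $V$ points, we match this bound whenever $\mathrm{poly}(1/\epsilon)\le q\le V$ (Corollary 4). Thus the familiar logarithmic advantage of estimation over learning is a logarithm of the *label budget*.

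For $L$-Lipschitz functions with $d$ and $\epsilon$ fixed, the same corollaries give the whole trade-off, $n^*=\Theta(L^d/\log q)$. They also determine the dependence on $\epsilon$ in the regime of Backurs et al., where $q$ is a sufficiently large polynomial in $1/\epsilon$. There $n^*$ is $L/\epsilon^2$ on the line and $(L/\epsilon)^d$ for fixed $d\ge2$, up to powers of $\log(1/\epsilon)$.

For the Nadaraya-Watson estimator, we prove a lower bound of $\Omega(d/\epsilon^2)$ labels in the setting of Backurs et al. (Theorem 5). It holds even if the distribution is known, the training set is drawn from it, and labels can be requested anywhere. When the scaling factors range over $[1,\kappa]$ and the training set is arbitrary, the bound becomes $\Omega(\kappa^2d/\epsilon^2)$, so some restriction on the range is necessary.

Conversely, their importance sampling estimator attains these bounds, up to a constant for fixed $\kappa$ and up to logarithms in general (Theorem 6). It does so even for non-diagonal matrices, which have $d^2$ parameters.

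## 3 Related Work

**Active Testing.** Balcan et al. (2012) introduced testing with label queries to an unlabeled pool. Blum and Hu (2018) estimated the distance to unions of $V$ intervals with $\mathrm{poly}(1/\epsilon)$ labels and a pool of size $O(V\epsilon^{-2}\log(1/\epsilon))$. Blais, Ferreira Pinto and Harms (2021) showed that a pool of size $\Omega(V/\log V)$ is needed for this class regardless of the number of labels. Our bound shows that at the label budget of Blum and Hu the pool must be linear in $V$, and that theirs is optimal up to $\log^2(1/\epsilon)$.

**Estimation from Fully Labeled Samples.** Estimating the Bayes error on a finite domain amounts to estimating an $\ell_1$ distance. The rate $V/(\epsilon^2\log V)$ is due to Valiant and Valiant (2011) and Jiao, Han and Weissman (2018), and it is the endpoint $q=V$ of our trade-off. Lower bounds of this kind use two priors that agree on smooth functions and disagree on $|u|$, an idea that goes back to Lepski, Nemirovski and Spokoiny (1999). Polyanskiy, Suresh and Wu (2017) and Polyanskiy and Wu (2019) analyze related problems by complex analysis. An active algorithm can search the pool for rare configurations, so we need a pointwise likelihood ratio bound in place of a bound on total variation.

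Our algorithm combines the random partition of Backurs et al., deconvolution kernels (Stefanski and Carroll, 1990), and the classical Poisson representation of the noncentral chi-square law. Han and Shiragur (2021) give a related univariate Poisson approximation of Lipschitz functions.

**Tuning a Metric.** Blum and Hu (2018) gave label bounds for evaluating a fixed nearest neighbor rule. We know of no earlier dimension-dependent lower bound for the Nadaraya-Watson problem. Ours builds on the locally random parity systems of Bogdanov, Obata and Trevisan (2002). The upper bound uses norm-based bounds for quadratic forms, as in Verma and Branson (2015) and Cheng, Hsieh and Yeh (2016), and random projections, as in Arriaga and Vempala (2006).

## 4 Lipschitz Functions

We set up the problem, prove the lower bound, and then give the algorithm. Logarithms are natural, and $c,C$ denote positive absolute constants that may change between statements.

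### 4.1 Problem Setup

Let $\mathcal F_L$ be the class of functions $[0,1]^d\to[0,1]$ that are $L$-Lipschitz in the $\ell_\infty$ norm. Every $L$-Lipschitz $[0,1]$-valued function on a subset of the cube extends to a member of $\mathcal F_L$ (McShane, 1934). For a class $\mathcal H$ and a distribution $\mathcal D$ on labeled examples, define
$$\mathrm{err}_{\mathcal D}(\mathcal H)=\inf_{f\in\mathcal H}\mathbb E_{(x,y)\sim\mathcal D}|y-f(x)|.$$
Labels lie in $[0,1]$, and in $\{0,1\}$ for binary classes. Let $\mathcal B_V$ be the class of all binary functions on $V$ points. Its optimal error is the Bayes error $\sum_x\min\{\mathcal D(x,0),\mathcal D(x,1)\}$.

**Error Estimation.** An estimator sees $x_1,\dots,x_n$ from $n$ independent draws $(x_i,y_i)\sim\mathcal D$ and adaptively requests at most $q$ of the labels. For every $\mathcal D$, it must output $\mathrm{err}_{\mathcal D}(\mathcal H)$ to within $\epsilon$ with probability at least $2/3$. We write $n^*(\mathcal H,\epsilon,q)$ for the least $n$ for which this is possible.

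### 4.2 Lower Bounds for Error Estimation

We construct two worlds whose unlabeled pools have exactly the same law. A small fraction of the domain consists of decoys. These ensure that the labels at a point say little about the world, however many times that point appears in the pool.

**Theorem 1.** *For all $V\ge C$, $\epsilon\le c$ and $q\ge2$,*
$$n^*(\mathcal B_V,\epsilon,q)\ge\frac{cV}{\epsilon^2\log q}.$$

**Proof.** Let $\varphi(u)=\cos(12u)(\sin u/u)^6$. The Fourier transform of $(\sin u/u)^6$ is nonnegative and supported on $[-6,6]$. Hence $\hat\varphi$ is nonnegative, is not identically zero, and vanishes on $[-6,6]$. Using $|u|=\frac2\pi\int_0^\infty(1-\cos\omega u)\,\omega^{-2}d\omega$, we get
$$\int\varphi=\int u^2\varphi=0,\qquad \int|u|\varphi=-\frac2\pi\int_0^\infty\frac{\hat\varphi(\omega)}{\omega^2}\,d\omega<0.\tag{1}$$
Let $\varphi_+$ and $\varphi_-$ be the positive and negative parts of $\varphi$, and let $Z$ be their common integral.

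For parameters $a,k\ge1$, define priors $\pi_+$ and $\pi_-$ on pairs $(u,h)$:

- With probability $1-e^{-k}$, set $h=0$ and draw $u$ from the density $\varphi_\pm/Z$.
- With probability $e^{-k}$, produce a *decoy*: set $h=k$ and draw $u$ with density proportional to $(u^2+k^2)^{-3}$.

The pair $(u,h)$ determines two rates,
$$\lambda_0=\frac{(a+u)^2+h^2}{k},\qquad\lambda_1=\frac{(a-u)^2+h^2}{k}.$$
Let $Q_\pm$ be the law of two conditionally independent Poisson counts with these rates, when $(u,h)\sim\pi_\pm$. Lemma 7 shows that $Q_+$ and $Q_-$ agree at every outcome up to a factor $1+\eta$, where $\eta=2e^{-k}/Z$. Choose $k=\Theta(\log q)$ so that $2q\eta\le0.01$.

**The two worlds.** Form $P=\lfloor V/2\rfloor$ disjoint pairs of domain points. In world $b\in\{+,-\}$, do the following independently for each pair. Draw $(u,h)\sim\pi_b$ and $(u',h')\sim\pi_{-b}$ independently. A uniformly chosen point of the pair gets rate $\lambda_0$ for label 0 and rate $\lambda_1$ for label 1. The other point gets rate $\lambda_0'+\lambda_1'$ for label 0 and rate zero for label 1. Normalizing all the rates gives $\mathcal D$.

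**The Bayes errors differ.** Put $s=u^2+h^2$ and $s'=u'^2+h'^2$. After multiplication by $k$, the total rate and the minority-label rate of a pair are
$$T=4a^2+2s+2s',\qquad B=a^2-2a|u|+s.$$
Let $X=(B-T/4)/a=-2|u|+(s-s')/(2a)$ and $Y=T/a^2$. Summing over pairs,
$$a\Big(\mathrm{err}_{\mathcal D}(\mathcal B_V)-\frac14\Big)=\frac{\sum X}{\sum Y}.$$

Under either prior, $\mathbb Es^2\le C+Ck^4e^{-k}=O(1)$. So $X$ and $Y$ have second moments bounded by an absolute constant, and $Y\ge4$. By (1), $\mathbb EY$ is the same in both worlds, while the two values of $\mathbb EX$ differ by at least an absolute constant. The ratios $\mu_b=\mathbb E_bX/\mathbb E_bY$ therefore differ by at least $5c_1$, for an absolute constant $c_1>0$.

For $V\ge C$, Chebyshev's inequality puts $\sum X/\sum Y$ within $c_1$ of $\mu_b$ with probability $0.99$. Set $a=c_1/\epsilon$. With probability $0.99$, the Bayes error is then within $\epsilon$ of $1/4+\mu_b/a$. These two centers are at least $5\epsilon$ apart, so an $\epsilon$-accurate estimate identifies the world.

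**The worlds are indistinguishable.** For each point and label, draw an independent Poisson count with the assigned rate. The *record* of a pair consists of its four counts. Its *totals* are its two counts with the labels ignored. Consider an algorithm that sees all totals and adaptively opens $q$ records.

In both worlds, a record is the same randomized function of a draw from $Q_b\otimes Q_{-b}$. Its probabilities in the two worlds therefore agree up to a factor $(1+\eta)^2$. The totals have identical laws, because each pair receives one draw from each prior, in random order.

Conditioned on all totals, the records are thus independent, with probabilities that still agree up to $(1+\eta)^2$. The probabilities of any transcript agree up to $(1+\eta)^{2q}$. Hence the transcripts have total variation distance at most $2q\eta\le0.01$.

**Simulating an estimator.** Suppose an estimator uses a pool of size $1\le n\le Pa^2/(25k)$. The total rate is at least $4Pa^2/k\ge100n$, so the Poisson sample has at least $n$ elements with probability $0.98$. Order it randomly and give the estimator the first $n$ elements. Conditioned on the rates and the sample size, these are independent draws from $\mathcal D$. To answer a label query, open the corresponding record and distribute its labels randomly among the copies of each point.

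This identifies each world with probability at least $2/3-0.03$, a contradiction. Therefore $n>Pa^2/(25k)=\Omega(V/(\epsilon^2\log q))$. ∎

**Corollary 2.** *Let $\epsilon\le c$ and $q\ge2$. The bound of Theorem 1 holds for every binary class of VC dimension $V\ge C$. Moreover, for $L\ge C$,*
$$n^*(\mathcal F_L,\epsilon,q)=\Omega_d\Big(\frac{L^d}{\epsilon^{\max\{2,d\}}\log q}\Big).$$

**Proof.** For the first claim, restrict to a shattered set. For the second, let $\sigma\le1$ and take a grid of spacing $\sigma/L$, which has at least $(L/\sigma)^d$ points. Every $\{0,\sigma\}$-valued function on the grid extends to a member of $\mathcal F_L$. With labels in $\{0,\sigma\}$, the optimal error is therefore $\sigma$ times the Bayes error. Apply Theorem 1 with accuracy $\epsilon/\sigma$, once for $\sigma=1$ and once for $\sigma=\epsilon/c$. ∎

For Lipschitz functions and unions of intervals, the bound also holds with deterministic labels. Replace each atom by many very close points, and fix their labels independently from the label law at that atom. As the number of points grows, repetitions in the pool become negligible. By uniform convergence, the optimal error changes by an arbitrarily small amount. The slack in the proof of Theorem 1 absorbs both effects.

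### 4.3 Guarantees for Error Estimation

We first solve a more abstract problem. The domain is divided into $V$ known blocks, and a known rule assigns each labeled example in a block one of $m$ types. Block $B$ has unknown mass $p_B$ and unknown conditional type distribution $\nu_B$. We want to estimate
$$\Phi=\sum_Bp_B\Psi_B(\nu_B),$$
where each $\Psi_B$ is known, takes values in $[0,1]$, and is 1-Lipschitz in the $\ell_1$ norm.

On a well-sampled block, the empirical distribution suffices. On a sparsely sampled block we use Lemma 8. It makes the sample behave, in expectation, like one that is $k$ times larger, at the price of a signed weight of size at most $e^{C_1km}$. A larger label budget lets us average out larger weights.

With $C_1$ from that lemma and a large constant $C_2$, set
$$k=\frac{\log q}{8C_1m},\qquad s=\Big\lceil\frac{C_2m}{\epsilon^2}\Big\rceil,\qquad n_0=\frac{C_2mV}{k\epsilon^2}+\sqrt q.$$
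For $y\in\mathbb R^m\setminus\{0\}$, let $H_B(y)=\Psi_B\big((y_i^2/\|y\|_2^2)_{i\le m}\big)$, and let $H_B(0)=0$.

**Algorithm 1: BlockError**

1. Draw independent unlabeled pools $S_0,S_1$, each of size $\mathrm{Poi}(n_0)$, and $M=\lceil\sqrt q\rceil$ further points called anchors.
2. Call a block $B$ *light* if $k\ge1$ and $|S_0\cap B|\le s$.
3. For each block $B$ containing an anchor:
   - If $B$ is light, label $S_1\cap B$, apply Lemma 8 to the type counts to get $(w,\tilde y)$, and set $Y_B=wH_B(\tilde y)$.
   - Otherwise, label the first $s$ points of $S_1\cap B$, or all of them if there are fewer. Let $Y_B$ be $\Psi_B$ of their empirical type distribution, or 0 if there are none.
4. **Output** the average, over the anchors, of $Y_B$ for the anchor's block.

The algorithm gives up if it would exceed $q$ labels or $200n_0+M$ points.

**Theorem 3.** *Let $m\ge2$, $\epsilon\le1/2$ and $q\ge(m/\epsilon)^C$. With probability at least $0.9$, Algorithm 1 estimates $\Phi$ to within $\epsilon$. It uses at most $q$ labels and a pool of size*
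$$O\Big(\frac{m^2V}{\epsilon^2\log q}+\sqrt q\Big).$$

**Proof.** First ignore the two limits, and define $Y_B$ for every block of positive mass. Given $S_0$, these variables are independent and satisfy $|Y_B|\le q^{1/8}$. For $N\sim\mathrm{Poi}(\lambda)$, the identity $\lambda\Pr(N=j)=(j+1)\Pr(N=j+1)$ gives
$$\lambda\Pr(N\le s)\le s+1,\qquad\mathbb E\frac1{N+1}\le\frac1\lambda.\tag{2}$$
We split the error into four terms.

*Bounding the error from the anchors.* The output differs from $\sum_Bp_BY_B$ by at most $q^{1/4}/M\le q^{-1/4}$ in mean square.

*Bounding the fluctuation of light blocks.* By (2), the sum $\sum_{B\text{ light}}p_B(Y_B-\mathbb E[Y_B\mid S_0])$ has mean square at most
$$q^{1/4}\sum_Bp_B^2\Pr(B\text{ light})\le\frac{q^{1/4}(s+1)}{n_0}\le(s+1)q^{-1/4}.$$

*Bounding the bias of light blocks.* Unit vectors $v,v'$ satisfy $\sum_i|v_i^2-v_i'^2|\le2\|v-v'\|_2$. Hence
$$|H_B(y)-H_B(y')|\le4\|y-y'\|_2/\|y\|_2.$$
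The type counts are independent Poisson variables with means $y_i^2=n_0p_B\nu_B(i)$, and $H_B(y)=\Psi_B(\nu_B)$. By Lemma 8, the bias of $Y_B$ is $O(\sqrt{m/(kn_0p_B)})$. Since $\sum_B\sqrt{p_B}\le\sqrt V$, the weighted sum of the biases is $O(\sqrt{mV/(kn_0)})$.

*Bounding the error of the other blocks.* The empirical distribution of $t\ge1$ samples on $m$ types has expected $\ell_1$ error at most $\sqrt{m/t}$. So by (2), conditioned on $B$ not being light,
$$\mathbb E|Y_B-\Psi_B(\nu_B)|\le\sqrt{m/s}+\sqrt{2m/(n_0p_B)}.$$
If $k<1$, the weighted sum of these errors is at most $\sqrt{m/s}+\sqrt{2mV/(kn_0)}$. If $k\ge1$, then $B$ fails to be light with probability at most $\min\{1,n_0p_B/s\}\le\sqrt{n_0p_B/s}$. The expected weighted sum is then at most $3\sqrt{m/s}$.

Choosing first $C_2$ and then $C$ large makes the total expected error at most $\epsilon/100$.

**Label Query Complexity.** By (2), each anchor costs at most $2s+1$ labels in expectation, and $M(2s+1)\le q/100$. Markov's inequality, applied to the error, the number of labels and the pool size, completes the proof. ∎

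**Corollary 4.** *Let $\epsilon\le1/2$ and $L\ge1/\epsilon$, and let $C_d$ be a sufficiently large constant depending on $d$.*

*(a) If $\epsilon^{-C}\le q\le V$, then $n^*(\mathcal B_V,\epsilon,q)=O(V/(\epsilon^2\log q))$.*

*(b) If $\epsilon^{-C_d}\le q\le L^d$, then $n^*(\mathcal F_L,\epsilon,q)=O_d(L^d\epsilon^{-3d-4}/\log q)$.*

*(c) If $q\ge\epsilon^{-C_d}$, then $n^*(\mathcal F_L,\epsilon,q)=O_d(L^d\epsilon^{-\max\{2,d\}})$, with an extra factor $\log^2(1/\epsilon)$ when $d=2$.*

**Proof.** (a) Use singleton blocks, $m=2$, and $\Psi_B(\nu)=\min\{\nu(0),\nu(1)\}$.

(b) Partition the cube by a uniformly shifted grid of side $d/(\epsilon L)$. This gives $V=O_d((\epsilon L)^d)$ blocks. The points within $1/(2L)$ of a grid hyperplane have expected mass at most $\epsilon$, so their mass is at most $20\epsilon$ with probability $0.95$.

Among the remaining points, any two in different blocks are at least $1/L$ apart. On these points, separate members of $\mathcal F_L$ on the blocks combine into one $L$-Lipschitz function, which extends to the cube. Hence the weighted sum of the blockwise optimal errors is within $20\epsilon$ of $\mathrm{err}_{\mathcal D}(\mathcal F_L)$.

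Within each block, round $x$ to an $\epsilon/L$-net and round $y$ down to a multiple of $\epsilon$. This changes every loss by at most $2\epsilon$ and leaves $m=O_d(\epsilon^{-2d-1})$ types. Apply Theorem 3 with $\Psi_B(\nu)=\mathrm{err}_\nu(\mathcal F_L)$ and rescale $\epsilon$. The success probability is at least $0.85$. The assumption $q\le L^d$ serves only to absorb the term $\sqrt q$.

(c) The class $\mathcal F_L$ has a sup-norm $\delta$-cover of log-size $O_d((L/\delta)^d)$ (Kolmogorov and Tikhomirov, 1959). By Dudley's entropy bound, the expected uniform deviation between true and empirical errors on $n$ examples is, for any $\alpha\in(0,1)$,
$$O_d\Big(\alpha+\sqrt{L^d/n}\int_\alpha^1\delta^{-d/2}\,d\delta\Big).$$
For the stated $n$ and $\alpha$ a small multiple of $\epsilon$, this is at most $\epsilon/20$. Following Blum and Hu (2018), run the estimator from (b), with accuracy $\epsilon/2$, on the empirical distribution of the pool. Sampling from that distribution requires no new points. ∎

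## 5 Nadaraya-Watson Estimator

Now let $\mathcal D$ be a distribution on $\mathbb R^d$, let $f:\mathbb R^d\to\{0,1\}$ give the labels, and let $S=(x_1,\dots,x_N)$ be a training set. For a matrix $A$, define
$$K_A(x,y)=\frac1{1+\|A(x-y)\|_2^2},\qquad p_A(i\mid x)=\frac{K_A(x,x_i)}{\sum_jK_A(x,x_j)}.$$
The loss of the Nadaraya-Watson predictor is
$$\ell(A)=\mathbb E_{x\sim\mathcal D}\sum_ip_A(i\mid x)\,|f(x_i)-f(x)|.$$

Let $\mathcal A_\kappa$ be the set of $d\times d$ matrices with singular values in $[1,\kappa]$. Fix any family $\mathcal A\subseteq\mathcal A_\kappa$ that contains all diagonal matrices with diagonal entries in $[1,\kappa]$. The task is to estimate $\inf_{A\in\mathcal A}\ell(A)$ to within $\epsilon$ with probability $2/3$. Backurs et al. consider the diagonal family with $\kappa=2$.

**Dependence on $d$ and $\epsilon$.** We use the diagonal entries as the variables of a system of $\Theta(d)$ parity equations. Each right-hand side is stored in a label bias of size $\Theta(\epsilon)$, which takes about $1/\epsilon^2$ labels to read. The optimal loss distinguishes a satisfiable system from a random one, but a small constant fraction of the equations does not.

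**Dependence on $\kappa$.** A further $O(\log\kappa)$ coordinates let the matrix select one of $\Theta(\kappa^2)$ independent systems. The algorithm must search most of them.

**Theorem 5.** *Let $d\ge C$ and $\epsilon\le c$. The following hold even for algorithms that know $S$ and $\mathcal D$ and query $f$ adaptively at arbitrary points.*

*(a) For $\kappa=2$, the task requires $\Omega(d/\epsilon^2)$ queries. This holds when $S$ consists of $N$ independent draws from $\mathcal D$, for any $N\ge Cd/\epsilon^2$.*

*(b) For $2\le\kappa\le2^{\sqrt d}$, the task requires $\Omega(\kappa^2d/\epsilon^2)$ queries for some $S$ and $\mathcal D$.*

For the upper bound we use the estimator of Backurs et al., with exact importance weights.

**Algorithm 2: NW Error**

1. For $t=1,\dots,M$, draw $z_t\sim\mathcal D$ and $i_t\sim p_I(\cdot\mid z_t)$, and query $f(z_t)$ and $f(x_{i_t})$.
2. Let $g_A(t)=|f(z_t)-f(x_{i_t})|\,p_A(i_t\mid z_t)/p_I(i_t\mid z_t)$ and $\hat\ell(A)=\frac1M\sum_tg_A(t)$.
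3. **Output** $\inf_{A\in\mathcal A}\hat\ell(A)$.

**Theorem 6.** *Let $\kappa\ge2$ and $\epsilon\le1/2$. For all $S$, $\mathcal D$ and $f$, Algorithm 2 satisfies $\sup_{A\in\mathcal A_\kappa}|\hat\ell(A)-\ell(A)|\le\epsilon$ with probability at least $2/3$, for either of the choices*
$$M=O_\kappa\Big(\frac d{\epsilon^2}\Big),\qquad M=O\Big(\frac{\kappa^2d}{\epsilon^2}\log^4\frac{\kappa d}{\epsilon}\Big).$$

The guarantee is uniform in $A$, so the same labels also identify a near-optimal matrix. Both theorems are proved in Appendix B.

## 6 Conclusion

We determined the trade-off between labels and pool size for Lipschitz error estimation at fixed accuracy, and the label complexity of estimating the best Nadaraya-Watson error. Three gaps remain.

- When $1/\epsilon$ and $\log q$ both grow, our Lipschitz bounds on the line differ by a factor $O(\min\{\log q,\epsilon^{-5}\})$.
- The factor $\kappa^2$ in Theorem 5(b) uses a worst-case training set. A smaller power may suffice for random ones.
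- Our bounds concern labels and samples, and do not address running time.

## References

- R. Arriaga and S. Vempala. An algorithmic theory of learning: robust concepts and random projection. *Machine Learning*, 2006.
- A. Backurs, A. Blum and N. Gupta. Active local learning. *COLT*, 2020. arXiv:2008.13374.
- M.-F. Balcan, E. Blais, A. Blum and L. Yang. Active property testing. *FOCS*, 2012.
- E. Blais, R. Ferreira Pinto Jr. and N. Harms. VC dimension and distribution-free sample-based testing. *STOC*, 2021.
- A. Blum and L. Hu. Active tolerant testing. *COLT*, 2018.
- A. Bogdanov, K. Obata and L. Trevisan. A lower bound for testing 3-colorability in bounded-degree graphs. *FOCS*, 2002.
- H.-C. Cheng, M.-H. Hsieh and P.-C. Yeh. The learnability of unknown quantum measurements. *Quantum Information and Computation*, 2016.
- Y. Han and K. Shiragur. On the competitive analysis and high accuracy optimality of profile maximum likelihood. *SODA*, 2021.
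- J. Jiao, Y. Han and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 2018.
- A. Kolmogorov and V. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 1959.
- O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
- E. McShane. Extension of range of functions. *Bulletin of the AMS*, 1934.
- Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.
- Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
- L. Stefanski and R. Carroll. Deconvolving kernel density estimators. *Statistics*, 1990.
- G. Valiant and P. Valiant. The power of linear estimators. *FOCS*, 2011.
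- N. Verma and K. Branson. Sample complexity of learning Mahalanobis distance metrics. *NeurIPS*, 2015.

## Appendix A. Lipschitz Functions

The first lemma supplies the likelihood ratio bound used in Theorem 1. Shifting a contour of integration bounds $|Q_+-Q_-|$ by a small multiple of another Poisson mixture. The decoys were chosen to be that mixture.

**Lemma 7.** *For all $a,k\ge1$ and every outcome $j=(j_0,j_1)$,*
$$|Q_+(j)-Q_-(j)|\le\frac{2e^{-k}}Z\min\{Q_+(j),Q_-(j)\}.$$

**Proof.** Let $P_i(\lambda)=e^{-\lambda}\lambda^i/i!$, and consider the entire function
$$F(z)=P_{j_0}\big((a+z)^2/k\big)\,P_{j_1}\big((a-z)^2/k\big).$$
For complex $\lambda$ we have $|P_i(\lambda)|=e^{|\lambda|-\operatorname{Re}\lambda}P_i(|\lambda|)$. Therefore, for real $u$ and $t$,
$$|F(u+it)|=e^{4t^2/k}\,P_{j_0}\Big(\frac{(a+u)^2+t^2}k\Big)P_{j_1}\Big(\frac{(a-u)^2+t^2}k\Big).\tag{3}$$

The decoys cancel in the difference of the two laws, so
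$$Q_+(j)-Q_-(j)=\frac{1-e^{-k}}Z\operatorname{Re}\int_{\mathbb R}e^{12iz}\Big(\frac{\sin z}z\Big)^6F(z)\,dz.$$
The integrand is entire. By (3), it decays at least as fast as $|z|^{-6}$ in the strip $0\le\operatorname{Im}z\le k$. We may therefore move the contour to $\operatorname{Im}z=k$, where $|e^{12iz}\sin^6z|\le e^{-6k}$ and $|z|^6=(u^2+k^2)^3$.

Let $G$ be the law of the two counts for a decoy. Since $\int(u^2+k^2)^{-3}du\le2$, equation (3) with $t=k$ gives
$$|Q_+(j)-Q_-(j)|\le\frac{2e^{-2k}}Z\,G(j).$$
Finally, $Q_\pm(j)\ge e^{-k}G(j)$. ∎

The second lemma is the subroutine used on light blocks. It converts Poisson noise exactly into Gaussian noise and then removes most of that noise. Let $\xi\in\mathbb R^m$ have independent coordinates with density proportional to $(\sin u/u)^6$. Then $\mathbb E\|\xi\|_2=O(\sqrt m)$.

**Lemma 8.** *There is an absolute constant $C_1$ such that, for every $k\ge1$, a randomized procedure does the following. Given independent counts $N_i\sim\mathrm{Poi}(y_i^2)$ for an unknown $y\in[0,\infty)^m$, it outputs $(w,\tilde y)$ with $|w|\le e^{C_1km}$ and*
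$$\mathbb E[wH(\tilde y)]=\mathbb EH(y+\xi/\sqrt k)$$
*for every bounded measurable $H$ that is even in each coordinate.*

**Proof.** Let $G_i$ be the square root of a Gamma variable with shape $N_i+1/2$ and scale 1. Since $j!\,\Gamma(j+1/2)=\sqrt\pi\,(2j)!/4^j$, the density of $G_i$ at $g>0$ is
$$2e^{-y_i^2-g^2}\sum_{j\ge0}\frac{(y_ig)^{2j}}{j!\,\Gamma(j+1/2)}=\frac{e^{-(g-y_i)^2}+e^{-(g+y_i)^2}}{\sqrt\pi}.$$
Thus $G_i$ has the law of $|y_i+\zeta_i|$, where $\zeta_i\sim N(0,1/2)$.

The characteristic function $\chi$ of $\xi_1$ is twice continuously differentiable and supported on $[-6,6]$. Define a real even function $\rho$ by
$$\hat\rho(\omega)=e^{\omega^2/4}\chi(\omega/\sqrt k).$$
The convolution of $\rho$ with the law of $\zeta_i$ is the density of $\xi_i/\sqrt k$. Also, $(1+t^2)|\rho(t)|\le\int(|\hat\rho|+|\hat\rho''|)\le e^{O(k)}$, so $\|\rho\|_1\le e^{C_1k}$.

Draw $T_1,\dots,T_m$ independently from the density $|\rho|/\|\rho\|_1$, and output
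$$\tilde y=G+T,\qquad w=\prod_i\|\rho\|_1\operatorname{sign}\rho(T_i).$$
The function $H*\rho^{\otimes m}$ is even in each coordinate. Hence
$$\mathbb E[wH(\tilde y)]=\mathbb E(H*\rho^{\otimes m})(G)=\mathbb E(H*\rho^{\otimes m})(y+\zeta)=\mathbb EH(y+\xi/\sqrt k).\qquad∎$$

## Appendix B. Nadaraya-Watson Estimator

### B.1 Proof of Theorem 5

Let $\beta=10^{-4}$, $\gamma=5\epsilon/\beta$, $d'=\lfloor d/2\rfloor$ and $m=C_0d'$, where $C_0$ is the constant from Lemma 10. Take the $m$ triples $e\subset[d']$ given by Lemma 9. Write $\mathbf 1_e$ for the indicator vector of $e$, and $\chi_e(z)=\prod_{i\in e}z_i$.

The instance contains signs $\theta_{e,j}$, arranged in $J$ groups indexed by $j$.

- In the *null case*, all signs are independent and uniform.
- In the *planted case*, choose $j^*\in[J]$ and $z\in\{\pm1\}^{d'}$ uniformly and set $\theta_{e,j^*}=\chi_e(z)$. The other groups remain uniform.

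**Selectors.** For (a), let $J=1$ and $s_1=0$.

For (b), let $J=\lceil10^{-5}\kappa^2\rceil$ and $l=\lceil16\log\kappa\rceil$. A Hamming ball of radius $l/4$ contains at most an $e^{-l/8}$ fraction of $\{0,1\}^l$. A greedy choice therefore gives $J$ words at pairwise distance at least $l/4$. Identify $[l]\times\{0,1\}$ with $2l$ coordinates outside $[d']$, which is possible for large $d$. Let $T_j$ be the graph of the $j$th word, and put $s_j=\mathbf 1_{T_j}/\sqrt l$. For $j\ne j'$, at least a quarter of $T_j$ lies outside $T_{j'}$.

**The score.** Let $v_{e,j}=s_j+\mathbf 1_e/\kappa$. For any matrix $A$ with $d$ columns, let $K_e^A\in(0,1]^J$ have entries $1/(1+\|Av_{e,j}\|^2)$. Define
$$F(A)=\frac1m\sum_e\sum_j\theta_{e,j}\,\psi_j(K_e^A),$$
where
$$\text{(a)}\quad\psi_1(K)=\frac13\Big(1+\frac K{2+K}-\frac K{1+2K}\Big),\qquad\text{(b)}\quad\psi_j(K)=\frac{K_j}{1+\sum_iK_i}.$$
In both cases,
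$$\sum_j|\psi_j(K)|\le1,\qquad\sum_j|\psi_j(K)-\psi_j(K')|\le\frac{2\sum_j|K_j-K_j'|}{1+\sum_jK_j}.\tag{4}$$
We will build instances such that, for a constant $\ell_0$ and with probability at least $0.99$,
$$\sup_{A\in\mathcal A_\kappa}|\ell(A)-\ell_0+\gamma F(A)|\le\epsilon.\tag{5}$$

**Realizing the score.** Each triple has a gadget made of *sites*. A site is a finite set of distinct points close to a given center. Its labels are drawn independently with a specified mean and then fixed. We set $f=0$ off the sites.

After fixing the numbers of points, we shrink the sites and translate the gadgets far apart. Uniformly over $A\in\mathcal A_\kappa$, kernel values within a gadget tend to those between the centers, and kernel values across gadgets tend to zero. These geometric errors can thus be made arbitrarily small, and we omit them below.

*Instance for (b).* Gadget $e$ has a test point at its origin, with label 0, and $\mathcal D$ is uniform on these $m$ points. The gadget also has $J+1$ training sites of equal size. One is near the origin and has label mean $1/4$. For each $j$, one is near $v_{e,j}$ and has label mean $1/4-\gamma\theta_{e,j}$.

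If the label frequencies equaled their means, the loss would be $1/4-\gamma F(A)$. For large enough sites, all frequencies are within $\epsilon/2$ of their means with probability $0.99$. This proves (5).

*Instance for (a).* Gadget $e$ has a site of $2N$ points near its origin, with label mean $1/4$. It has a second site of $N$ points near $v_{e,1}$, with label mean $1/4-\gamma\theta_{e,1}$. Let $\mathcal D$ be uniform on all these points, and draw $S$ from $\mathcal D$.

First suppose that all frequencies equal their means, and write $K=K_{e,1}^A$. The prediction at the first site gives weight $K/(2+K)$ to the second. The prediction at the second gives weight $2K/(1+2K)$ to the first. A site with label mean $1/4+x$ and prediction $1/4+y$ has loss $3/8+(x+y)/2-2xy$. Averaging with weights $2/3$ and $1/3$ shows that the gadget's loss is within $\gamma^2$ of
$$3/8-\gamma\theta_{e,1}\psi_1(K).$$

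Now consider three statistics for each site: its fraction of ones, $m/N$ times its number of training samples, and $m/N$ times its number of training samples labeled one. Given $\theta$, each has standard deviation $O(\sqrt{m/N})$.

A prediction is a ratio $\hat a/\hat b\in[0,1]$, where $\hat a$ and $\hat b$ each combine two of these statistics with coefficients $1$ and $K\le1$. Let $a$ and $b$ be their means. Since $b\ge1/3$,
$$|\hat a/\hat b-a/b|\le3\big(|\hat a-a|+|\hat b-b|\big).$$
The statistics do not depend on $A$. So sampling changes the loss, uniformly in $A$, by $O(\sqrt{m/N})$ in expectation. For $N\ge Cd/\epsilon^2$ and $\epsilon\le c$, Markov's inequality gives (5).

**The optimal losses differ.** In the null case, Lemma 10 gives $\sup_{\mathcal A_\kappa}F\le\beta$ with probability $0.99$.

In the planted case, define a diagonal matrix $A\in\mathcal A$ as follows. For $i\in[d']$, its $i$th entry is $\kappa/2$ if $z_i=1$ and $\kappa$ otherwise. In (b), its entries on $T_{j^*}$ are 1. All remaining diagonal entries are $\kappa$.

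If $z$ has $r_e$ negative entries on $e$, then $\chi_e(z)=(-1)^{r_e}$ and $\|A\mathbf 1_e\|^2/\kappa^2=\frac34(1+r_e)$. Since $r_e\sim\mathrm{Bin}(3,1/2)$,
$$\mathbb E\frac{(-1)^{r_e}}{x+r_e}=\frac{3}{4x(x+1)(x+2)(x+3)}\qquad(x>0).$$
In (a), the term of $F(A)$ for $e$ is
$$\frac{(-1)^{r_e}}3\Big(1+\frac2{3(3+r_e)}-\frac4{3(5+r_e)}\Big),$$
which has mean $1/3780$. In (b), $\sum_{j\ne j^*}K_{e,j}^A\le4(J-1)/\kappa^2\le4\cdot10^{-5}$. So the term for $e$ is within $8\cdot10^{-5}$ of
$$\frac{4(-1)^{r_e}}{3(5+r_e)},$$
which has mean $1/1680$.

In each case the displayed terms are bounded by 1 and are independent for disjoint triples. By Lemma 9, their average has variance at most $100/d'$. For large $d$, it follows that $F(A)\ge2\beta$ with probability $0.99$.

By (5), with probability $0.98$ the optimal loss is at least $\ell_0-6\epsilon$ in the null case and at most $\ell_0-9\epsilon$ in the planted case. An estimator therefore distinguishes the cases with advantage more than $1/4$.

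**Label Query Complexity.** The sets of points, $S$ and $\mathcal D$ are independent of $\theta$. The first query to a point near $v_{e,j}$ is a toss of a coin with mean $1/4-\gamma\theta_{e,j}$. No other query gives new information about $\theta$. By Lemma 11, the algorithm needs $\Omega(Jm/\gamma^2)$ queries, which proves both parts. ∎

We now prove the three lemmas used above. The first is a standard property of random parity systems.

**Lemma 9.** *For each integer $C_0\ge1$ there is $\alpha>0$ such that, for all large $d'$, some list of $m=C_0d'$ triples in $[d']$ has the following properties. For uniform $z$, any set of at most $\alpha m$ signs $\chi_e(z)$ is independent and uniform. At most $100m^2/d'$ ordered pairs of triples intersect.*

**Proof.** Choose the triples independently and uniformly. Independence can fail only if some $t$ triples, with $1\le t\le\alpha m$, cover every vertex an even number of times. Such triples span at most $3t/2$ vertices. For each $t$, this has probability at most
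$$\binom mt\binom{d'}{\lfloor3t/2\rfloor}\Big(\frac{3t}{2d'}\Big)^{3t}\le\Big(23C_0\sqrt{t/d'}\Big)^t\le3^{-t},$$
if $\alpha$ is small enough. These probabilities sum to at most $1/2$. The expected number of intersecting ordered pairs is at most $m+9m^2/d'\le10m^2/d'$. So the second property fails with probability at most $1/10$. ∎

The next lemma shows that no matrix, diagonal or otherwise, fits random signs well.

**Lemma 10.** *For a sufficiently large absolute constant $C_0$ and any list of $m=C_0d'$ triples, the null case satisfies $\sup_{A\in\mathcal A_\kappa}F(A)\le\beta$ with probability at least $0.99$.*

**Proof.** Let $\delta=\beta/100$ and
$$\operatorname{dist}(A,B)=\frac1m\sum_{e,j}|\psi_j(K_e^A)-\psi_j(K_e^B)|.$$
This bounds $|F(A)-F(B)|$ for all signs. We construct a cover of $\mathcal A_\kappa$ of size $e^{O(d)}$ in this distance.

Let $G$ be a $k\times d$ matrix with independent $N(0,1/k)$ entries. Choose the constant $k$ so that $\mathbb E\big|\|x\|^2/\|Gx\|^2-1\big|\le\delta$ for every $x\ne0$. The ratio $K_{e,j}^{GA}/K_{e,j}^A$ lies between 1 and $\|Av_{e,j}\|^2/\|GAv_{e,j}\|^2$. Hence (4) gives $\mathbb E\operatorname{dist}(A,GA)\le2\delta$. Also $\mathbb E\|GA\|_F^2\le\kappa^2d$. So for each $A$ there is a $G$ with
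$$\operatorname{dist}(A,GA)\le6\delta,\qquad\|GA\|_F^2\le3\kappa^2d.$$

Round the entries of $GA$ toward zero to obtain $B$. Use multiples of $\delta\kappa/\sqrt k$ in the first $d'$ columns and multiples of $\delta/\sqrt{kd}$ in the selector columns. Set the unused columns to zero. Then $\|(B-GA)v_{e,j}\|\le4\delta$. Since $\log(1+t^2)$ is 1-Lipschitz, each kernel value changes by a factor between $e^{-4\delta}$ and $e^{4\delta}$. By (4), $\operatorname{dist}(A,B)\le16\delta\le\beta/2$.

After rescaling, the first $d'$ columns of $B$ form an integer vector of dimension at most $kd$ and squared norm at most $3kd/\delta^2$. There are $e^{O(d)}$ such vectors. The selector columns have $(\kappa d)^{O(\log\kappa)}=e^{O(d)}$ possible values, because $\kappa\le2^{\sqrt d}$.

For each fixed $B$, the score $F(B)$ is an average of $m$ independent mean-zero variables in $[-1,1]$. Hoeffding's inequality gives $\Pr(F(B)>\beta/2)\le e^{-m\beta^2/8}$. A union bound completes the proof. ∎

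The last lemma turns limited independence into a lower bound for adaptive noisy queries.

**Lemma 11.** *Let $\gamma\le1/8$, and let coin $(e,j)$ have mean $1/4-\gamma\theta_{e,j}$. Suppose an adaptive algorithm makes at most $c\alpha^3Jm/\gamma^2$ tosses. Then its probability of answering "planted" is at most $1/10$ larger in the planted case than in the null case.*

**Proof.** Let $b=\lfloor(\alpha/(200\gamma))^2\rfloor$ and $Q=\alpha m(b+1)/2$. First fix $j^*$, and suppose the algorithm makes at most $Q$ tosses in that group.

By Pinsker's inequality, the two possible laws of a coin's first $b$ tosses have total variation distance $\tau\le5\gamma\sqrt b\le\alpha/40$. Write these laws as $(1-\tau)\nu+\tau\nu_\pm$. The first $b$ tosses can then be simulated by reading the coin's sign with probability $\tau$ and otherwise sampling from $\nu$.

With probability at least $19/20$, independently of the signs, this reads at most $\alpha m/2$ signs in group $j^*$. At most $Q/(b+1)=\alpha m/2$ coins in the group are tossed more than $b$ times, and we read their signs when needed. By Lemma 9, at most $\alpha m$ adaptively read signs have the same law in both cases. So the advantage is at most $1/20$.

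Now consider any algorithm with at most $JQ/20$ tosses. Given $j^*$, modify it to stop and answer "planted" just before it would exceed $Q$ tosses in group $j^*$. In the planted case, this can only increase the probability of that answer. In the null case, take $j^*$ uniform and independent of the run. By Markov's inequality, the modification then has an effect with probability at most $1/20$. The original advantage is therefore at most $1/10$. ∎

### B.2 Proof of Theorem 6

Let $\bar A=1\oplus A$, and let $u(z,i)\in\mathbb R^{d+1}$ be the unit vector in the direction of $(1,z-x_i)$. Define
$$r_A(z,i)=\frac{K_A(z,x_i)}{K_I(z,x_i)}=\frac1{\|\bar Au(z,i)\|^2},\qquad\bar r_A(z)=\sum_ip_I(i\mid z)\,r_A(z,i).$$
Both lie in $[\kappa^{-2},1]$, and $p_A/p_I=r_A/\bar r_A$. In particular, $0\le g_A(t)\le\kappa^2$.

For a family of vectors $h_A\in\mathbb R^M$ and independent uniform signs $\sigma_t$, write
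$$\mathcal R(h)=\mathbb E_\sigma\sup_{A\in\mathcal A_\kappa}\frac1M\sum_t\sigma_th_A(t).$$
Let $\Delta=\sup_{A\in\mathcal A_\kappa}|\hat\ell(A)-\ell(A)|$. The estimator is unbiased, so symmetrization, after centering at $A=I$, gives $\mathbb E\Delta\le4\,\mathbb E\mathcal R(g)+M^{-1/2}$. It suffices to show $\mathbb E\Delta\le\epsilon/3$.

**Fixed $\kappa$.** For any unit vectors $u_1,\dots,u_M$, the Cauchy-Schwarz inequality gives
$$\mathcal R\big(\|\bar Au_t\|^2\big)\le\frac{\kappa^2\sqrt{d+1}}M\,\mathbb E\Big\|\sum_t\sigma_tu_tu_t^\top\Big\|_F\le\kappa^2\sqrt{\frac{d+1}M}.$$
The contraction principle says that applying $\lambda$-Lipschitz maps to the coordinates multiplies $\mathcal R$ by at most $\lambda$. Since $1/x$ is 1-Lipschitz on $[1,\infty)$, the same bound holds for $r$. By Jensen's inequality, it also holds for the average $\bar r$.

Now write $r_A/\bar r_A=\exp(\log r_A-\log\bar r_A)$. Both $\log$ and $\exp$ are $\kappa^2$-Lipschitz on the relevant ranges. Contraction and subadditivity give $\mathcal R(g)=O(\kappa^6\sqrt{d/M})$, which proves the first bound.

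**General $\kappa$.** Assume $M\ge4\kappa^2d$, fix the sample, and let $\delta\in[1/M,1]$. Let $G$ have independent $N(0,1/k)$ entries and $k=O(\delta^{-2}\log M)$ rows. Call a vector *distorted* if $G$ changes its squared norm by a factor outside $[e^{-\delta},e^\delta]$. By the chi-square tail bound, each fixed vector is distorted with probability at most $M^{-4}$.

Fix $A$. By Markov's inequality and a union bound, some $G$ has all of the following properties:

- None of the $M$ vectors $\bar Au(z_t,i_t)$ is distorted.
- For each $t$, the indices $i$ for which $\bar Au(z_t,i)$ is distorted have $p_I(\cdot\mid z_t)$-mass at most $M^{-2}\le\delta/\kappa^2$.
- $\|G\bar A\|_F^2\le4\kappa^2(d+1)$.

Round $G\bar A$ to a matrix $B$ within Frobenius distance $\delta/10$, taken from a fixed grid of size $M^{O(kd)}$. Define $r_B$ by clipping $1/\|Bu\|^2$ to $[\kappa^{-2},1]$, and let $\bar r_B$ be its average under $p_I$.

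On undistorted vectors, $r_A$ and $r_B$ agree up to a factor $e^{2\delta}$. Distorted vectors contribute at most $\delta/\kappa^2$ to either average, and both averages are at least $\kappa^{-2}$. So $\bar r_A(z_t)$ and $\bar r_B(z_t)$ agree up to a factor $e^{3\delta}$. If $A$ and $A'$ give the same $B$, then $g_A(t)$ and $g_{A'}(t)$ agree up to a factor $e^{10\delta}$ for every $t$.

Let $\rho^2=\sup_A\frac1M\sum_tg_A(t)^2$. We have found an empirical $L_2$ cover of radius $O(\delta\rho)$ and log-size $O(d\delta^{-2}\log^2M)$. Dudley's entropy bound, truncated at $\delta=1/M$, gives
$$\mathcal R(g)=O\big(\rho\sqrt{d/M}\,\log^2M\big).$$
Moreover, $\rho^2\le\kappa^2\sup_A\hat\ell(A)\le\kappa^2(1+\Delta)$. By Jensen's inequality,
$$\mathbb E\Delta\le\tau\sqrt{1+\mathbb E\Delta},\qquad\text{where }\tau=C\kappa\sqrt{d/M}\,\log^2M.$$
For $\tau\le1$, this implies $\mathbb E\Delta\le2\tau$. The second choice of $M$ makes $2\tau\le\epsilon/3$. ∎
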